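# Optimality of the secant method with integral divided differences in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that use the data of the secant method: operator values at the nodes and integral divided differences at consecutive nodes. The nodes may be placed anywhere in a given ball, and memory is unlimited. In every infinite-dimensional real Banach space, no such method has worst-case R-order above $(1+\sqrt5)/2$, even for nearly affine polynomial operators of degree at most five. Hence, in the nondegenerate case, such methods can improve the error bounds of Argyros and Hilout only by a bounded shift of the index. For quadratic operators the best order is 2.

*Keywords:* secant method; Banach space; divided difference; majorizing sequence; maximal order; lower bound

*MSC 2020:* 65J15, 65H10, 65Y20

## 1. Introduction

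Throughout, $\mathcal X$ is a real Banach space and $\mathcal D=U(x_0,\varrho)$ is the open ball of radius $\varrho$ about $x_0$. A second starting point $x_{-1}\in\mathcal D$ is fixed. We ask how fast one can approximate a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F\colon\mathcal D\to\mathcal X$ is continuously Fréchet-differentiable. The secant method with the integral divided difference is

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n),\qquad \delta F(x,y)=\int_0^1F'(x+\tau(y-x))\,d\tau . \tag{1.2}$$

Argyros and Hilout [2], continuing [1], analyse the secant method under the following hypotheses, in which $A_0=\delta F(x_{-1},x_0)$ is invertible and $x,y,z\in\mathcal D$:

- $(\mathcal H_1)$ $\|x_0-x_{-1}\|\le d$ and $\|A_0^{-1}F(x_0)\|\le\eta$;
- $(\mathcal H_2)$ $\|A_0^{-1}(\delta F(x,y)-F'(z))\|\le K(\|x-z\|+\|y-z\|)$;
- $(\mathcal H_3)$ $\|A_0^{-1}(\delta F(x,y)-F'(x_0))\|\le K_0(\|x-x_0\|+\|y-x_0\|)$.

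Their majorizing sequence starts from $t_{-1}=0$, $t_0=d$, $t_1=d+\eta$ and continues with

$$t_2=t_1+\frac{K_0t_1\eta}{1-K_0t_1},\qquad t_{n+2}=t_{n+1}+\frac{K(t_{n+1}-t_{n-1})(t_{n+1}-t_n)}{1-K_0(t_{n+1}+t_n-d)}\quad(n\ge1). \tag{1.3}$$

They give conditions under which $t_n$ increases to a limit $t^\star$. If also $t^\star<\varrho$, they obtain

$$\|x_n-x^\star\|\le t^\star-t_n . \tag{1.4}$$

Their applications use the integral divided difference and polynomial operators on $C[0,1]$. For operators this regular, one may hope to do much better than (1.4) by making better use of the same kind of data.

We call a procedure a *method with secant information* if, for each $n\ge0$, it determines a node $x_{n+1}\in\mathcal D$ and an approximation $\hat x_{n+1}\in\mathcal X$ as arbitrary functions of

$$F(x_{-1}),\dots,F(x_n),\qquad \delta F(x_{-1},x_0),\dots,\delta F(x_{n-1},x_n). \tag{1.5}$$

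The divided differences are known as whole operators. The rule may depend on $n$, and the nodes need not converge. A node may be repeated, which yields $\delta F(x,x)=F'(x)$.

Several facts suggest that such methods could exceed the secant order $\varphi=(1+\sqrt5)/2$. On the real line, interpolation at more and more old nodes gives orders increasing to 2 [12], which is the limit for analytic functions [3]. In Banach spaces, Potra [10] reaches the order $1.839\ldots$ with one additional divided difference per step. For quadratic operators, the data (1.5) suffice to run Newton's method (Example 3.1).

To our knowledge, earlier lower bounds do not decide the question. Sharp error bounds such as those of [11] concern a prescribed iteration. Woźniakowski's theory of maximal order [14], [15] concerns stationary methods. Among recent results, [4] treats scalar methods without memory, [13] treats scalar methods with memory that receive values and slopes, and [6] gives linear rates for contractions when derivatives at points are available.

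We prove that $\varphi$ is the maximal order whenever $\dim\mathcal X=\infty$. More precisely, consider the polynomial operators of degree at most five that are $\kappa$-close to $x\mapsto x-x_0$, where $0<\kappa\le1/3$ (Definition 2.6). On this class the secant error is at most $\varrho\kappa^{\varphi^n}$. For every method with secant information, the class contains an operator with

$$\|\hat x_n-x^\star\|\ge\varrho\,\kappa^{\varphi^{n+k}}\quad\text{for all }n\ge1,$$

where $k$ is an absolute constant. It follows that, if $K_0(2t^\star-d)<1$, such methods can improve (1.4) only by a bounded shift of the index.

The operator is built while the method runs, with one new direction per step. This is the resisting oracle technique of Nemirovsky and Yudin [9]. The difficulty here is that a method can give up one step and then gain more than the secant method in the following steps (Example 3.2). Our main tool, Lemma 2.4, shows that such exchanges never raise the order, wherever the nodes lie.

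Section 2 contains the lemmas and the main theorem. Section 3 gives examples that show the role of its hypotheses.

## 2. Lower bound analysis

We begin with lemmas on polynomials that the data (1.5) cannot distinguish from zero. For a real polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients.

A *configuration* consists of a point $w=(R,S,T,Y)\in(0,1]^4$ and points $P_0=0,P_1,\dots,P_4\in[-1,1]^4$, where only the first $j$ coordinates of $P_j$ may be nonzero. Later $w$ will represent the solution and the $P_j$ the most recent nodes. The mean of $g$ over the $j$th edge is

$$\mu_j(g)=\int_0^1g(P_{j-1}+\tau(P_j-P_{j-1}))\,d\tau .$$

We use two spaces of polynomials in the first $j$ coordinates:

- $\mathcal G_j$ consists of all $g$ of degree at most 4 with $g(0)=\mu_1(g)=\dots=\mu_j(g)=0$;
- $\mathcal P_j$ consists of all $p$ of degree at most 5 with $p(0)=0$ whose first partial derivatives lie in $\mathcal G_j$.

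Integration along the edges shows that each $p\in\mathcal P_j$ vanishes at $P_0,\dots,P_j$. Put

$$M_j=\max\{|p(w)|:p\in\mathcal P_j,\ \|p\|\le1\},\qquad N=\max\{|g(w)|:g\in\mathcal G_4,\ \|g\|\le1\}.$$

For a linear form $\ell$ and a polynomial $f$ in one variable,

$$\mu_j(f'\circ\ell)=f[\ell(P_{j-1}),\ell(P_j)], \tag{2.1}$$

where the right side is the usual scalar divided difference. It vanishes if both arguments are zeros of $f$, counted with multiplicity. This reduction to one variable is familiar from Kergin interpolation [7], [8].

**Lemma 2.1.** *Let $0\le i<j\le4$ and $j-i\le3$. Let $h_l$ be the distance between $P_l$ and $w$ in the maximum norm of the coordinates $i+1,\dots,j$. Then*

$$M_j\ge c_0\,h_i^2\,h_{i+1}\cdots h_j$$

*with an absolute constant $c_0>0$.*

*Proof.* Let $\ell$ be a linear form in these coordinates, with independent coefficients uniformly distributed in $[-1,1]$. For each $l$, the event $|\ell(w-P_l)|<h_l/5$ has probability at most $1/5$. So some $\ell$ avoids these events for all $l=i,\dots,j$.

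Since $\ell(P_l)=0$ for $l\le i$, formula (2.1) shows that

$$p=\ell^2\prod_{l=i+1}^j(\ell-\ell(P_l))$$

belongs to $\mathcal P_j$. Finally, $\|p\|\le6^5$ and $|p(w)|\ge5^{-5}h_i^2h_{i+1}\cdots h_j$. □

**Lemma 2.2.** *Let $j\in\{3,4\}$. Let $\sigma$ and $\psi$ be nonzero multiples of the coordinates $j-1$ and $j$, with values $(\alpha,0)$ at $P_{j-1}$ and $(\beta,\chi)$ at $P_j$. Put $W(\sigma)=\sigma^2(\sigma-\alpha)$. Suppose that numbers $k_0,k_1,k_2$ and a polynomial $q$ of degree at most one satisfy*

$$\chi k_0+\beta^2k_2=0,\qquad \chi^2k_1+2\chi\beta k_2+\beta^2q(\beta)=0. \tag{2.2}$$

*Then $\mathcal P_j$ contains*

$$p=\psi^2\bigl(k_0+k_1(3\sigma-\alpha-2\beta)\bigr)+k_2\psi W'(\sigma)+q(\sigma)W(\sigma).$$

*Proof.* Both $p$ and its gradient vanish where $\sigma=\psi=0$. This covers the origin and the first $j-2$ edges. On edge $j-1$ we have $\psi=0$, and the partial derivatives $k_2W'$ and $(qW)'$ have mean zero by (2.1).

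On edge $j$ we have $\sigma=\alpha+\tau(\beta-\alpha)$ and $\psi=\tau\chi$, so

$$\mu_j(2\psi)=\chi,\qquad \mu_j(\psi(3\sigma-\alpha-2\beta))=0,\qquad \mu_j(W')=\beta^2, \tag{2.3}$$

$$\mu_j(3\psi^2)=\chi^2,\qquad \mu_j(\psi W'')=2\chi\beta,\qquad \mu_j((qW)')=\beta^2q(\beta).$$

Thus the two expressions in (2.2) are $\mu_j(\partial_\psi p)$ and $\mu_j(\partial_\sigma p)$. □

In the next two lemmas we assume that, for some $\varepsilon\in(0,1]$,

$$R\ge\varepsilon^{\varphi-1},\qquad S\ge\varepsilon,\qquad T\ge\varepsilon^{\varphi},\qquad Y\ge\varepsilon^{\varphi+1}. \tag{2.4}$$

Let $r,s,t,y$ be the four coordinates divided by $R,S,T,Y$, respectively. In these scaled variables $w=(1,1,1,1)$, and we write

$$P_1=(r_1,0,0,0),\quad P_2=(r_2,a,0,0),\quad P_3=(r_3,b,\theta,0),\quad P_4=(r_4,c,e,z).$$

We also put $A=1-a$ and $B=1-b$.

Give $r,s,t,y$ the weights $\varphi-1,\ 1,\ \varphi,\ \varphi+1$. The *weight* of a polynomial is its weighted degree. In the two proofs, "coefficients" refers to the scaled variables, while $\|p\|$ always refers to the original ones. By (2.4), a polynomial of degree at most 5 and weight at most $\nu$ with coefficients $O(m)$ has norm $O(m\varepsilon^{-\nu})$.

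Both proofs argue by contradiction along a sequence of configurations and values of $\varepsilon$. The symbols $O$, $o$ and $\to$ refer to this sequence, and $f\gtrsim g$ means $g=O(f)$. We pass to subsequences without comment, so that each of the finitely many quantities examined has a limit in $[-\infty,\infty]$.

**Lemma 2.3.** *For every $\lambda>0$ there is $c_\lambda>0$ such that* (2.4) *and $|A|,|B|\ge\lambda$ imply $M_3\ge c_\lambda\varepsilon^{3\varphi-1}$.*

*Proof.* Suppose that $M_3=o(\varepsilon^{3\varphi-1})$. Put $(s_1,s_2,s_3)=(0,a,b)$, so that $|1-s_j|\gtrsim1+|s_j|$. Lemma 2.1 with $(i,j)=(0,3)$ gives

$$M_3\gtrsim R^2\prod_{j=1}^3\max\{R|1-r_j|,\ S|1-s_j|\}.$$

We have $R^3S^2\ge\varepsilon^{3\varphi-1}$ and $R^4S\ge\varepsilon^{4\varphi-3}\ge\varepsilon^{3\varphi-1}$. Hence, with indices in $\{1,2,3\}$,

$$r_j\to1,\qquad s_j\prod_{i\ne j}(1-r_i)\to0. \tag{2.5}$$

Let $H(r)=\Lambda(r)\prod_{j=1}^3(r-r_j)$, where the affine function $\Lambda$ is determined by $H(0)=r_1$ and $H'(0)=-1$. The coefficients of $\Lambda$ are bounded by (2.5). Define

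$$Q(r)=-\sum_{j=1}^3s_j\Lambda(r_j)\frac{r^2}{r_j^2}\prod_{i\ne j}(r-r_i),\qquad p=s(s-a)(s-b)+ab\,\bigl(sH'(r)+Q(r)\bigr).$$

We claim that $p\in\mathcal P_3$. By continuity it suffices to check this for distinct $r_1,r_2,r_3$. Both $p$ and its gradient vanish at the origin. Since $Q(r_j)=-s_jH'(r_j)$, we have $p(P_j)=0$ for $j\le3$. By (2.1),

$$\mu_1(\partial_sp)=ab(1+H[0,r_1])=0,\qquad \mu_2(\partial_sp)=\mu_3(\partial_sp)=0.$$

With $r_0=0$, integration along edge $j$ now gives $(r_j-r_{j-1})\mu_j(\partial_rp)=0$. This proves the claim.

By (2.5), $H'(1)\to0$ and $Q(1)\to0$. As $ab=O(|AB|)$, we obtain $p(w)=AB(1+o(1))$. The points lie in $[-1,1]^4$ in the original coordinates, so $|s_j|\le1/S$. Since $H'$ and $Q$ have degree at most 4,

$$\|p\|=O\bigl(|AB|(S^{-3}+S^{-1}R^{-4})\bigr)=O\bigl(|AB|\,\varepsilon^{-(3\varphi-1)}\bigr).$$

Thus $M_3\gtrsim\varepsilon^{3\varphi-1}$, a contradiction. □

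**Lemma 2.4.** *There is an absolute constant $c_*\in(0,1]$ such that* (2.4) *implies*

$$M_4+\bigl(M_3+\varepsilon^{\varphi^3}\bigr)N\ge c_*\,\varepsilon^{\varphi^4}.$$

*Proof.* Recall that $\varphi^3=2\varphi+1$ and $\varphi^4=3\varphi+2$. If the lemma fails, then along some sequence

$$M_4=o(\varepsilon^{3\varphi+2}),\qquad N=o(\varepsilon^{\varphi+1}),\qquad M_3N=o(\varepsilon^{3\varphi+2}). \tag{2.6}$$

*Step 1: $e\to1$.* Lemma 2.2 with $j=4$ and $(\alpha,\beta,\chi)=(\theta,e,z)$ provides elements of $\mathcal P_4$ of the form

$$p=y^2\bigl(k_0+k_1(3t-\theta-2e)\bigr)+k_2y(3t^2-2\theta t)+q(t)t^2(t-\theta).$$

Their weight is at most $3\varphi+2$. By (2.6), if such a polynomial has coefficients $O(m)$, then $p(w)=o(m)$.

Lemma 2.1 with $(i,j)=(2,4)$ gives $M_4\gtrsim T^4|1-\theta||1-e|$. Since $4\varphi<3\varphi+2$, we get $(1-\theta)(1-e)\to0$. So it remains to treat the case $\theta\to1$. We first show that

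$$\theta\to1\quad\Longrightarrow\quad z=O(|e|(1+|e|)). \tag{2.7}$$

Otherwise $z\ne0$ and $e(1+|e|)/z\to0$ along a subsequence. The choice $(k_0,k_1,k_2,q)=(-e^2/z,-2e/z,1,0)$ then has bounded coefficients and $p(w)\to1$, which is impossible.

Now take $(k_0,k_1,k_2)=(0,1,0)$ and

$$q(t)=-\frac{z^2}{e^2}\,\frac{1+et}{1+e^2},$$

with $q=0$ if $e=z=0$. By (2.7) the coefficients of $p$ are $O(1+|e|)$, and $p(w)=2(1-e)+o(1+|e|)$. Hence $1-e=o(1+|e|)$, that is, $e\to1$.

*Step 2: either $z\to1$ or $(\theta,z)\to(3/2,-1)$.* The choice $(k_0,k_1,k_2,q)=(0,e^2,0,-z^2)$ gives

$$(1-\theta)(1-z^2)=o\bigl((1+|\theta|)(1+z^2)\bigr).$$

So $\theta\to1$ or $z\to\pm1$. In view of (2.7), $z$ is bounded in both cases. The choice $(e^3,0,-ze,2z^2)$ now gives

$$(1-z)\bigl(1-2z(1-\theta)\bigr)=o(1+|\theta|).$$

If $\theta\to1$, this forces $z\to1$. If $z\to-1$, it forces $\theta\to3/2$.

*Step 3: four test polynomials.* For $g\in\mathcal G_3$, the polynomial $zg-2\mu_4(g)y$ belongs to $\mathcal G_4$. Its value at $w$ is

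$$D(g)=zg(w)-2\mu_4(g).$$

If $g$ has coefficients $O(m)$, then this polynomial has coefficients $O(m+|D(g)|)$. Consequently, if $g$ has weight at most $\nu$, where $\nu\ge\varphi+1$, then

$$N=o(\varepsilon^\nu)\quad\Longrightarrow\quad D(g)=o(m). \tag{2.8}$$

Put $V(s)=s^2(s-a)$ and $u=\theta(c-a)$. By (2.1) and (2.3), the following polynomials belong to $\mathcal G_3$. The last column comes from integration over the fourth edge.

| $i$ | $g_i$ | $\nu$ | $m_i$ | $D_i=D(g_i)$ |
|---|---|---|---|---|
| 1 | $t(3s-a-2b)$ | $\varphi+1$ | $1+\lvert A\rvert+\lvert B\rvert$ | $z(A+2B)-u-e(2c-a-b)$ |
| 2 | $2b^2t-\theta V'(s)$ | $\varphi+1$ | $b^2+\lvert\theta\rvert(1+\lvert A\rvert)$ | $2b^2(z-e)-z\theta(1+2A)+2u(b+c)$ |
| 3 | $3t^2-2\theta t$ | $2\varphi$ | $1+\lvert\theta\rvert$ | $z(3-2\theta)-2e^2$ |
| 4 | $((s-b)V(s))'$ | $3$ | $(1+\lvert A\rvert)(1+\lvert B\rvert)$ | $z(2AB+A+B)-2c^2(c-a)$ |

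By (2.6) and (2.8),

$$D_1=o(m_1),\qquad D_2=o(m_2). \tag{2.9}$$

*Step 4: $c\to1$ and $z\to1$.* Lemma 2.1 with $(i,j)=(1,4)$ gives

$$M_4\gtrsim S^2\max\{S|A|,T\}\,\max\{S|B|,T|1-\theta|,Y\}\,\max\{S|1-c|,Y|1-z|\}.$$

Each of $S^4Y$, $S^4T$ and $S^3T^2$ is at least $\varepsilon^{3\varphi+2}$. Therefore

$$A(1-c)\to0,\quad B(1-c)\to0,\quad(1-\theta)(1-c)\to0,\quad AB(1-z)\to0. \tag{2.10}$$

If $c\not\to1$, then $a,b,\theta\to1$. In that case $D_1=(3+o(1))(1-c)+o(1)$, contrary to (2.9). So $c\to1$.

Suppose that $(\theta,z)\to(3/2,-1)$. By (2.10), one of $A,B$ tends to zero. Since $D_1=-\frac72A-3B+o(m_1)$, so does the other. Then $D_2\to-5/2$ while $m_2$ stays bounded, again contrary to (2.9). So $z\to1$.

*Step 5: the remaining configurations.* Since $c,e,z\to1$, the definition of $u$ and (2.9) give

$$u=\theta A+o(|\theta|),\qquad u=B+o(1+|A|+|B|), \tag{2.11}$$

$$\theta(1+2A)-2u(b+c)=o\bigl(b^2+|\theta|(1+|A|)\bigr). \tag{2.12}$$

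The last relation in (2.6), combined with (2.8) for $g_3$ and $g_4$, gives

$$M_3\gtrsim\varepsilon^{\varphi+2}\quad\Longrightarrow\quad\theta\to\tfrac12, \tag{2.13}$$

$$M_3\gtrsim\varepsilon^{3\varphi-1}\quad\Longrightarrow\quad 2AB+B-A=o\bigl((1+|A|)(1+|B|)\bigr). \tag{2.14}$$

For $b\ne0$ put $\zeta=\theta/b^2$. By Lemma 2.2 with $j=3$, the space $\mathcal P_3$ contains

$$p_*=t^2-\zeta tV'(s)+2b\zeta^2V(s),\qquad\text{with}\quad p_*(w)=1-\zeta(1+2A)+2b\zeta^2A .$$

The weight of $p_*$ is at most $\varphi+2$. In particular, the following situation is impossible:

$$b\text{ has a finite nonzero limit and }\theta(1+|A|)\to0. \tag{2.15}$$

Indeed, the coefficients of $p_*-t^2$ would then tend to zero. This would give $M_3\gtrsim\varepsilon^{\varphi+2}$ with $\theta\to0$, contrary to (2.13).

Four cases cover all possibilities.

(i) *$A\to0$ and $b$ is bounded.* Here $u=o(|\theta|)$, so (2.12) gives $\theta\to0$. Then (2.11) gives $b\to1$, and we reach (2.15).

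(ii) *$A\to0$ and $|b|\to\infty$.* By (2.11), $u/b\to-1$, and then (2.12) gives $\zeta\to-2$. Hence $b(c-a)=bu/\theta\to1/2$. By (2.10), $b(1-c)\to0$, so $bA\to1/2$ and $p_*(w)\to7$.

Since $|\theta|\le1/T$, we have $b=O(\varepsilon^{-\varphi/2})$. Therefore

$$\|p_*\|=O(\varepsilon^{-\varphi-2}+\varepsilon^{-3-\varphi/2}).$$

Both $\varphi+2=3.618\ldots$ and $3+\varphi/2=3.809\ldots$ are less than $3\varphi-1=3.854\ldots$. So (2.14) applies and gives $B=o(|B|)$, a contradiction.

(iii) *$A\not\to0$ and $B\to0$.* Here $u=\theta A(1+o(1))$, so (2.11) gives $\theta\to0$. Then (2.12) reduces to $-2\theta A=o(1+|\theta A|)$. Hence $\theta A\to0$, and we reach (2.15).

(iv) *$A\not\to0$ and $B\not\to0$.* Again $u=\theta A(1+o(1))$. Lemma 2.3 and (2.14) give

$$2+\frac1A-\frac1B\to0. \tag{2.16}$$

If $|A|\to\infty$, then $b\to1/2$, and (2.11) gives $\theta\to0$. Now (2.12) reduces to $-\theta A=o(1+|\theta A|)$, and we reach (2.15).

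If $|B|\to\infty$, then $A\to-1/2$. By (2.11), $u/b\to-1$ and $\theta=O(|b|)$. The left side of (2.12) is then $(2+o(1))b^2$, while the right side is $o(b^2)$. This is impossible.

So $A$ and $B$ have finite nonzero limits. We denote the limits by the same letters. By (2.11), $\theta=B/A\ne0$, and then (2.12) gives $2Ab=1$. Substitution into (2.16) gives $b^2=1/2$. It follows that

$$\theta=2b-1,\qquad\zeta=4b-2,\qquad p_*(w)=11-16b\ne0 .$$

The coefficients of $p_*$ are bounded, so (2.13) gives $\theta=1/2$. But $\theta=\pm\sqrt2-1$. This last contradiction proves the lemma. □

**Remark 2.5.** The three terms in Lemma 2.4 describe three sources of error. The term $M_4$ is large when the last node is badly placed. The term $\varepsilon^{\varphi^3}N$ is large when the derivative is known no better than in the secant method. The term $M_3N$ says that better knowledge of the derivative must have been paid for one step earlier.

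We can now introduce the class of operators.

**Definition 2.6.** Let $0<\kappa\le1/3$. The class $\mathcal F_m(\kappa)$ consists of the operators $F(x)=x-x_0-G(x)$, where $G\colon\mathcal X\to\mathcal X$ is a continuous polynomial of degree at most $m$ and

$$\|G(x)\|\le\kappa\varrho,\qquad\|G'(x)\|\le\kappa,\qquad\|G''(x)\|\le\kappa/\varrho\qquad(x\in\mathcal D).$$

By the contraction principle, each such $F$ has exactly one zero $x^\star$ in $\mathcal D$, and $\|x^\star-x_0\|\le\kappa\varrho$.

**Theorem 2.7.** *There is an absolute positive integer $k$ such that the following holds for $0<\kappa\le1/3$.*

(a) *For every $m$ and every $F\in\mathcal F_m(\kappa)$, the secant iterates* (1.2) *are well defined, lie in $\mathcal D$, and satisfy*

$$\|x_n-x^\star\|\le\varrho\,\kappa^{\varphi^n}\qquad(n\ge0).$$

(b) *If $\dim\mathcal X=\infty$, then for every method with secant information there is $F\in\mathcal F_5(\kappa)$ such that*

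$$\|\hat x_n-x^\star\|\ge\varrho\,\kappa^{\varphi^{n+k}}\qquad(n\ge1).$$

*Proof.* After translation and scaling we may assume that $x_0=0$ and $\varrho=1$.

(a) For $x,y\in\mathcal D$ we have $\|\delta F(x,y)^{-1}\|\le(1-\kappa)^{-1}\le3/2$. Put $e_n=\|x_n-x^\star\|$. The identity

$$x_{n+1}-x^\star=\delta F(x_{n-1},x_n)^{-1}\bigl(\delta F(x_{n-1},x_n)-\delta F(x^\star,x_n)\bigr)(x_n-x^\star)$$

gives $e_{n+1}\le\frac34\kappa e_ne_{n-1}$. Since $e_{-1}\le4/3$ and $e_0\le\kappa$, we get $e_1\le\kappa^2$. Induction gives $e_n\le\kappa^{\varphi^n}$ and $\|x_n\|\le2\kappa<1$ for $n\ge0$.

(b) *Construction.* Put $\gamma_n=6^{-n}\kappa/80$, $p_0=1$, $w_0=\gamma_0$ and $\hat x_0=0$. At the start of stage $n\ge0$ we have nodes $x_{-1},\dots,x_n$, an approximation $\hat x_n$, polynomials $p_0,\dots,p_n$ and numbers $w_0,\dots,w_n$. We also have biorthogonal vectors $v_j\in\mathcal X$ and functionals $\xi_j\in\mathcal X^*$ of norm one, for $0\le j<n$.

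By the Hahn–Banach theorem, choose $\xi_n$ of norm one that vanishes at

$$x_{-1},\dots,x_n,\quad\hat x_n,\quad v_0,\dots,v_{n-1}. \tag{2.17}$$

Take $v$ with $\xi_n(v)=1$ and $\|v\|\le2$, and put $v_n=v-\sum_{j<n}\xi_j(v)v_j$. The system remains biorthogonal, and $\|v_n\|\le2\cdot3^n$ by induction. Define

$$F_n(x)=x-\sum_{j=0}^n\gamma_j\,p_j(\xi_0(x),\dots,\xi_{j-1}(x))\,v_j .$$

Let $x_{n+1}$ and $\hat x_{n+1}$ be the points that the method produces from the data (1.5) of $F_n$.

Let $\mathcal Q_n$ be the space of polynomials $p$ of degree at most 5 in $n+1$ variables for which the function $x\mapsto p(\xi_0(x),\dots,\xi_n(x))$ has zero data (1.5). Choose $p_{n+1}\in\mathcal Q_n$ with $\|p_{n+1}\|\le1$ whose value at $(w_0,\dots,w_n)$ is maximal, and put

$$w_{n+1}=\gamma_{n+1}\,p_{n+1}(w_0,\dots,w_n).$$

This completes stage $n$. Since $\xi_n^2\in\mathcal Q_n$, we have

$$0<\gamma_{n+1}w_n^2\le w_{n+1}\le\gamma_{n+1}. \tag{2.18}$$

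*The limit operator.* We have $\sum_j\gamma_j\|v_j\|\le\kappa/20$. So the homogeneous parts of $F_n$ converge in norm, and $F=\lim F_n$ is a continuous polynomial of degree at most 5. On $\mathcal D$, each function $p_j(\xi_0(x),\dots,\xi_{j-1}(x))$ and its first two derivatives are bounded by 1, 5 and 20, respectively. Hence $F$ and all $F_n$ belong to $\mathcal F_5(\kappa)$.

The terms with $j>n$ contribute nothing to (1.5), so $F$ and $F_n$ have the same data (1.5). By induction, the method applied to $F$ produces exactly the points constructed above. The zero of $F$ is $x^\star=\sum_jw_jv_j$. By (2.17),

$$\|\hat x_n-x^\star\|\ge\xi_n(x^\star-\hat x_n)=w_n. \tag{2.19}$$

*The decay of $w_n$.* Put

$$C_n=\max_{0\le j\le n}\varphi^{-j}\log(1/w_j).$$

Fix $n\ge4$ and let $\varepsilon=\exp(-C_n\varphi^{n-3})$. Apply the map $(\xi_{n-4},\dots,\xi_{n-1})$ to $x^\star$ and to $x_{n-4},\dots,x_n$. This gives a configuration $w,P_0,\dots,P_4$ satisfying (2.4), and all older nodes are mapped to $0$. Also $w_n\ge\varepsilon^{\varphi^3}$.

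With this identification of variables, $\mathcal P_3\subset\mathcal Q_{n-1}$ and $\mathcal P_4\subset\mathcal Q_n$. Moreover, $\xi_ng\in\mathcal Q_n$ for every $g\in\mathcal G_4$. Indeed, on each segment $[x_{j-1},x_j]$ with $j\le n$, this function vanishes and its derivative is the functional $\xi_n$ multiplied by $g$, which has mean zero there.

The maximal choice of $p_n$ and $p_{n+1}$ therefore gives

$$w_n\ge\gamma_nM_3,\qquad w_{n+1}\ge\gamma_{n+1}\max\{M_4,\ w_nN\}.$$

By Lemma 2.4,

$$w_{n+1}\ge\tfrac13\gamma_{n+1}^2\bigl(M_4+M_3N+\varepsilon^{\varphi^3}N\bigr)\ge\tfrac13c_*\gamma_{n+1}^2\exp(-C_n\varphi^{n+1}).$$

Thus

$$C_{n+1}\le C_n+\varphi^{-n-1}\log\frac{3}{c_*\gamma_{n+1}^2}\qquad(n\ge4).$$

Since $\log(1/\kappa)>1$, the sum of these increments is at most an absolute constant times $\log(1/\kappa)$. By (2.18), the same is true of $C_4$. Hence there is an absolute integer $k$ with $C_n\le\varphi^k\log(1/\kappa)$ for all $n$. Together with (2.19), this proves (b). □

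**Corollary 2.8.** *Let $\dim\mathcal X=\infty$, let $K,K_0,\eta>0$, and let $d\ge\|x_0-x_{-1}\|$. Suppose that the sequence* (1.3) *increases to $t^\star<\varrho$ and that $K_0(2t^\star-d)<1$. Then there is an integer $k'$, depending only on $K,K_0,\eta,d,\varrho$, with the following property. For every method with secant information, some polynomial operator of degree at most five satisfies $(\mathcal H_1)$–$(\mathcal H_3)$, has a unique zero $x^\star$ in $\mathcal D$, and gives*

$$\|\hat x_n-x^\star\|\ge t^\star-t_{n+k'}\qquad(n\ge1).$$

*Proof.* For $F\in\mathcal F_5(\kappa)$ we have $\|A_0^{-1}\|\le3/2$ and

$$\|\delta F(x,y)-F'(z)\|\le\frac{\kappa}{2\varrho}(\|x-z\|+\|y-z\|).$$

So $(\mathcal H_1)$–$(\mathcal H_3)$ hold if we fix $\kappa\in(0,1/3]$ with $3\kappa\varrho/2\le\eta$ and $3\kappa/(4\varrho)\le\min\{K,K_0\}$.

Put $\Delta_n=t_{n+1}-t_n$ and $L=K/(1-K_0(2t^\star-d))$. Then $\Delta_n\to0$, and (1.3) gives $\Delta_{n+1}\le L(\Delta_n+\Delta_{n-1})\Delta_n$ for $n\ge1$. For large $n$ it follows that $\Delta_{n+1}\le\Delta_n/2$ and

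$$2L\Delta_{n+1}\le(2L\Delta_n)(2L\Delta_{n-1}).$$

Hence there is $\lambda>0$ such that $t^\star-t_n\le2\Delta_n\le\varrho\exp(-\lambda\varphi^n)$ for all large $n$. For a sufficiently large $k'$, this gives $t^\star-t_{n+k'}\le\varrho\kappa^{\varphi^{n+k}}$ for all $n\ge1$. Now apply Theorem 2.7(b). □

## 3. Examples

We take $x_0=0$ and $\varrho=1$ throughout this section.

**Example 3.1 (quadratic operators).** If $\dim\mathcal X=\infty$, the maximal order on $\mathcal F_2(\kappa)$ is exactly 2.

To attain it, choose $x_1=x_0$, which supplies $F'(x_1)$. Since $F'$ is affine,

$$F'(x_{n+1})=2\,\delta F(x_n,x_{n+1})-F'(x_n).$$

So every later step can be a Newton step, and $\|x_n-x^\star\|\le\kappa^{2^{n-1}}$ for $n\ge1$.

For the lower bound, run the construction of Theorem 2.7(b) with $p_{n+1}=\xi_n^2$. Then $F\in\mathcal F_2(\kappa)$ and

$$2^{-n}\log(1/w_n)=\sum_{j=0}^n2^{-j}\log(1/\gamma_j).$$

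By (2.19), the error is at least $\kappa^{C2^n}$ with an absolute constant $C$. In particular, degree five cannot be replaced by degree two in Theorem 2.7(b).

**Example 3.2 (giving up a step).** Ostrowski's method (see [5] for systems) is

$$y=x-F'(x)^{-1}F(x),\qquad x^+=y-\bigl(2\,\delta F(x,y)-F'(x)\bigr)^{-1}F(y).$$

It is a method with secant information, with nodes $x,x,y,x^+,x^+,\dots$.

Let $F\in\mathcal F_5(\kappa)$, and let $h=\|x-x^\star\|$ be small. Then $2\,\delta F(x,y)-F'(x)=F'(y)+O(h^2)$. So $y$ has error $O(h^2)$ and $x^+$ has error $O(h^4)$. Two steps out of three square the error bound, and the resulting order per step is $4^{1/3}=1.587\ldots$, just below $\varphi$. Such methods are the reason for the term $M_3N$ in Lemma 2.4.

**Example 3.3 (finite dimension).** In a finite-dimensional space, a polynomial of degree at most five is determined by finitely many values. So Theorem 2.7(b) cannot hold there for all $n$.

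However, (2.17) imposes at most $2n+2$ conditions, because $x_0=0$. If $\dim\mathcal X\ge2n+3$, the construction can be carried out as far as the operator $F_n$. That operator gives the same lower bound for $\hat x_1,\dots,\hat x_n$.

**Example 3.4 (the data of [2]).** Let $\mathcal X=C[0,1]$, and take the values from [2, Example 3.1(b)]:

$$K=0.97689,\qquad K_0=0.845658,\qquad\eta=0.17895,\qquad d=0.12956.$$

The table given there shows that $t^\star\approx0.40305$, so $K_0(2t^\star-d)\approx0.572<1$. Corollary 2.8 applies whenever $\|x_{-1}\|\le d$, and one may take $\kappa=0.1$ in its proof.

## Conclusion

In infinite-dimensional real Banach spaces, the secant method has maximal order among deterministic methods that use operator values and integral divided differences at consecutive nodes in a ball. This already holds for nearly affine polynomial operators of degree at most five. On that class, no such method saves more than an absolute number of steps in the worst case. Our proof does not give a numerical value for this number. For quadratic operators the maximal order is 2, and the degrees three and four remain open.
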